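# A Short Derivation, with Two Corrections, of the Influence Function of Type D Depth-Based Generalized Quantile Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A depth function assigns to a multivariate distribution a nested family of central regions. Evaluating an additive set function on these regions produces a generalized quantile function, such as the scale curve. For Type D depths, Wang and Serfling reached its influence function by way of those of the depth, the depth distribution and the depth quantile. Here it is obtained from a single set identity, used twice. Examples show that their statement needs two corrections. First, it needs a condition that certain near ties are negligible, which their proof uses tacitly. Second, for contamination exactly on the boundary contour, one factor must be truncated at 1. We prove the corrected theorem under their differentiability assumptions, for every Type D depth and every finitely additive set function. Off the contour, we also characterize when the original formula holds without the added condition. The condition is verified at almost every probability level when the set function is a measure finite on central regions, and at every level for the halfspace scale curve of a continuous positive elliptical density in dimension at least two.

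*AMS Subject Classification:* Primary 62G35, Secondary 62H05.

*Key words and phrases:* influence function; Type D depth; central regions; generalized quantiles; scale curve.

## 1 Introduction

Depth functions rank the points of $\mathbb{R}^d$ from the center of a distribution outward. Liu, Parelius and Singh [5] use the resulting central regions to display dispersion and other features by curves in the plane. Serfling [9] identifies such curves as generalized quantile functions in the sense of Einmahl and Mason [2].

The robustness of these objects can be assessed through the influence function (IF) [4]. Romanazzi [6] treats the halfspace depth, Chen and Tyler [1] its median, and Zuo [12] the regions of projection depth. For the curves themselves the basic result is Theorem 3.1 of Wang and Serfling [11], of which we know no other proof. Related later work includes asymptotics for sample spread curves [10] and the IF of transport-based quantiles [3]. Our purpose is to give a direct proof of that theorem and to determine where it is valid.

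We first fix the setting. For a class $\mathcal{C}$ of closed sets covering $\mathbb{R}^d$, the *Type D depth* [13] is

$$D(x)=D(x,F)=\inf\{F(C): x\in C\in\mathcal{C}\}.$$

Let $X\sim F$, let $0<p<1$, and let $\lambda$ be a real-valued set function. The functional of interest is

$$T_p(F)=\lambda\{D\ge q\},\qquad q=\inf\{\alpha: F\{D\ge\alpha\}\le p\},\tag{1}$$

so that $q$ is the $(1-p)$th quantile of $D(X)$. Fix $y\in\mathbb{R}^d$ and put $F_\varepsilon=(1-\varepsilon)F+\varepsilon\delta_y$. Then $IF(y,T_p,F)$ is the right derivative of $T_p(F_\varepsilon)$ at $\varepsilon=0$. Following [11], with $\inf\emptyset=\infty$, define

$$a(x)=\inf\{F(C): x\in C\in\mathcal{C},\ y\in C\},\qquad b(x)=\inf\{F(C): x\in C\in\mathcal{C},\ y\notin C\}.$$

Thus $D=\min(a,b)$. Put $S=\{a<b\}=\{D<b\}$. It is understood that the depths are measurable, and that $\lambda$ is defined on a ring containing the central regions of $F$ and $F_\varepsilon$ at positive levels and their intersections with $S$.

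**Condition H.**

(i) $\lambda$ is finitely additive.

(ii) $\lambda\{D\ge\alpha\}$ and $\lambda(S\cap\{D\ge\alpha\})$ have derivatives $\lambda'$ and $\lambda_S'$ at $\alpha=q$.

(iii) $D(X)$ has a density, and $P(D(X)\le z)$ and $P(D(X)\le z,\ X\in S)$ have derivatives $g>0$ and $g_S$ at $z=q$.

These assumptions come from [11], where $g$ and $g_S$ appear as $f_{D(X)}(q)$ and $f_{D(X)\mid X\in S}(q)P(X\in S)$. As in the proofs there, the value of a density at $q$ means a derivative. We shall not need the continuity, monotonicity and complementation requirements in Conditions A and B of that paper. Its Theorem 3.1 asserts that $IF(y,T_p,F)$ equals

$$J=\begin{cases}\lambda'\,(1-p)/g, & D(y)\ge q,\\[2pt] \lambda'\,(g_S-p)/g-\lambda_S', & D(y)<q.\end{cases}\tag{2}$$

The derivation in [11] passes through three preliminary IFs, using a three-case analysis of the depth distribution and an implicit differentiation. We replace these steps by one expansion of the contaminated central regions, given in Section 2. In Section 3 it is applied to $F$ to locate the new level, and to $\lambda$ to obtain the IF. The splitting $D=\min(a,b)$ and the observation that $D\ge D(y)$ on $S$ are due to [11]. Locating the level by a change of sign is the classical device for quantiles and monotone M-estimates [8]. The proof invokes no result from either source.

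Formula (2) cannot be proved exactly as stated, because it can fail in two ways.

(a) *Near ties.* The identity $D(x,F_\varepsilon)=(1-\varepsilon)D(x)+\varepsilon$ holds at $x\in S$ once $\varepsilon$ is small compared with $b(x)-D(x)$. In [11] it is used for all $x\in S$ at once. Our Condition N asks only that the resulting error be of smaller order than $\varepsilon$. Section 3.2 shows that without it (2) may have the wrong sign, and gives a necessary and sufficient condition for (2) when $D(y)\ne q$. The Appendix verifies Condition N in standard situations.

(b) *Contamination on the contour.* When $D(y)=q$, the factor $(1-p)/g$ must be replaced by $\min\{1,(1-p)/g\}$, even under Condition N.

Neither Section 3.2 nor the Appendix is used in the proof of the theorem. We close this section with an illustration of (b).

**Example** *Bivariate standard normal $F$ and halfspace depth.* Here $D(x)=Q(|x|)$, where $Q=1-\Phi$. The unique minimizing halfplane at $x\neq0$ is $\{z: z'x\ge|x|^2\}$. So for $y\ne0$ the set $S$ is, up to a null set, the disc with diameter $[0,y]$. If $q=Q(r)$, polar coordinates give

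$$p=1-e^{-r^2/2},\qquad g=\sqrt{2\pi}\,r,\qquad g_S=\frac{g}{\pi}\arccos\min\{1,r/|y|\}.\tag{3}$$

With $\lambda$ the area, the same calculation shows that the functions in H(ii) are differentiable at every $\alpha>0$, and all hypotheses of [11] hold. Condition N holds by Proposition 4.2. For $|y|=r=1/4$ we have $g<0.63$ and $1-p>0.96$. By Theorem 3.1 below, the IF is then $\lambda'\ne0$, whereas (2) gives $\lambda'(1-p)/g$. □

## 2 The central regions of a Type D depth under contamination

Put $t=\varepsilon/(1-\varepsilon)$, so that $(1+t)F_\varepsilon=F+t\delta_y$. Then

$$(1+t)D(\cdot,F_\varepsilon)=\min(a+t,\,b)=\min(D+t,\,b).$$

Writing a level of this rescaled depth as $q+st$, we find that the central regions of $F_\varepsilon$ are the sets

$$R_t(s)=\{D\ge q+st-t,\ \ b\ge q+st\}.$$

Definition (1) becomes

$$T_p(F_\varepsilon)=\lambda(R_t(s_t)),\qquad s_t=\inf\{s: F_\varepsilon(R_t(s))\le p\}.\tag{4}$$

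The set of *near ties* at this level is

$$N_t(s)=\{q+st-t\le D<b<q+st\}.$$

By H(iii), $F\{D\ge q\}=p$, and so $q>0$. Moreover, $F$ itself satisfies H(ii), with derivatives $F'=-g$ and $F_S'=-g_S$. We may therefore treat $F$ and $\lambda$ together.

**Lemma 2.1** *Assume Condition H, and let $\mu$ be $F$ or $\lambda$. As $t\downarrow0$, uniformly for bounded $s$,*

$$\mu(R_t(s))=\mu\{D\ge q\}+t(s\mu'-\mu_S')-\mu(N_t(s))+o(t).\tag{5}$$

**Proof.** Put $u=q+st$. A point with $D\ge u$ lies in $R_t(s)$. A point with $u-t\le D<u$ lies in $R_t(s)$ if $b\ge u$, in $N_t(s)$ if $D<b<u$, and in neither if $b=D$. Hence, with both unions disjoint,

$$R_t(s)\cup N_t(s)=\{D\ge u\}\cup\big(S\cap\{u-t\le D<u\}\big).$$

By differentiability at $q$, the two sets on the right have $\mu$-values $\mu\{D\ge q\}+st\mu'+o(t)$ and $-t\mu_S'+o(t)$. ■

## 3 The IF of the generalized quantile functional

The computation in [11] treats $N_t(s)$ as empty. The following weaker assumption suffices.

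**Condition N.** As $t\downarrow0$, both $F(N_t(s))$ and $\lambda(N_t(s))$ are $o(t)$, uniformly for bounded $s$.

**Theorem 3.1** *Under Conditions H and N,*

$$IF(y,T_p,F)=\begin{cases}\lambda'\,(1-p)/g, & D(y)>q,\\[2pt] \lambda'\,\min\{1,(1-p)/g\}, & D(y)=q,\\[2pt] \lambda'\,(g_S-p)/g-\lambda_S', & D(y)<q.\end{cases}$$

**Proof.** Since $b(y)=\infty$, we have $y\in R_t(s)$ exactly when $D(y)\ge q+(s-1)t$. For fixed $s$ and small $t$, the indicator $\iota(s)$ of this event equals $1$, $\mathbf{1}\{s\le1\}$ or $0$ according as $D(y)>q$, $D(y)=q$ or $D(y)<q$. Thus (5) with $\mu=F$ gives

$$\frac{1+t}{t}\,\big[F_\varepsilon(R_t(s))-p\big]\ \longrightarrow\ \psi(s):=g_S-gs-p+\iota(s).$$

The function $\psi$ decreases strictly from $+\infty$ to $-\infty$, so it changes sign at a single point $c$. For each $\eta>0$ and all small $t$, therefore,

$$F_\varepsilon(R_t(c+\eta))<p<F_\varepsilon(R_t(c-\eta)).$$

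By (4), $s_t\to c$. Since $t/\varepsilon\to1$, (5) with $\mu=\lambda$ and $s=s_t$ yields

$$IF(y,T_p,F)=c\lambda'-\lambda_S'.$$

It remains to read off $c$. If $D(y)<q$, then $c=(g_S-p)/g$. If $D(y)\ge q$, then on $S$ we have $D=a\ge D(y)\ge q$, because every set in the definition of $a$ contains $y$. Hence $S\cap\{D\ge\alpha\}=S$ for $\alpha\le q$, which forces $g_S=\lambda_S'=0$. So $c=(1-p)/g$ if $D(y)>q$, and $c=\min\{1,(1-p)/g\}$ if $D(y)=q$. ■

The IF of the depth quantile is a by-product. The $(1-p)$th depth quantile under $F_\varepsilon$ is $(1-\varepsilon)(q+s_tt)$, so its IF is $c-q$.

### 3.1 The IF of the scale curve

Let $\lambda$ be volume, and assume Conditions H and N. Suppose that $D$ is continuous with bounded central regions, and that $F$ has a continuous density equal to a constant $f_q>0$ on $\{D=q\}$. By compactness, the density is uniformly close to $f_q$ on $\{|D-q|\le\delta\}$ for small $\delta$. Hence $g=-f_q\lambda'$ and $g_S=-f_q\lambda_S'$, and Theorem 3.1 gives

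$$IF(y,T_p,F)=\frac{p-\mathbf{1}\{D(y)>q\}}{f_q},\qquad D(y)\ne q.$$

This agrees, off the contour, with the formula in Corollary 3.1 of [11].

### 3.2 The IF without Condition N

Off the contour, Lemma 2.1 also identifies every case in which (2) is correct.

**Proposition 3.1** *Assume Condition H and $D(y)\neq q$. Put $\kappa=-\lambda'/g$, $R=R_t(s_t)$ and $N=N_t(s_t)$. Then*

$$T_p(F_\varepsilon)-T_p(F)=\varepsilon J+e_\varepsilon+o(\varepsilon),\qquad e_\varepsilon=\kappa\,[F_\varepsilon(R)-p+F(N)]-\lambda(N).$$

*Thus the IF exists and equals (2) if and only if $e_\varepsilon=o(\varepsilon)$.*

**Proof.** We have $\{D\ge q+st\}\subset R_t(s)\subset\{D\ge q+st-t\}$ and $|F_\varepsilon-F|\le t$. For fixed $s$ it follows that

$$|F_\varepsilon(R_t(s))-p+gst|\le(g+1)t+o(t).$$

Hence $|s_t|\le2+1/g$ for small $t$, and $F(R)\to p$. At $s=s_t$, subtract $\kappa$ times (5) for $F$ from (5) for $\lambda$. The terms in $s_t$ cancel, leaving

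$$T_p(F_\varepsilon)-T_p(F)=\kappa[F(R)-p+F(N)]-\lambda(N)-t(\kappa g_S+\lambda_S')+o(t).$$

Now substitute $F(R)=F_\varepsilon(R)+\varepsilon(p-\mathbf{1}\{D(y)>q\})+o(\varepsilon)$, and recall that $g_S=\lambda_S'=0$ if $D(y)>q$. ■

The hypotheses of [11] do not force $e_\varepsilon=o(\varepsilon)$.

**Example** *Near ties that reverse the sign of the IF.* Return to the bivariate normal example, with $r=1$, $y=(2,0)'$ and $\lambda(A)=F(A\cap\{x_1<0\})$. For every $\alpha>0$,

$$\lambda\{D\ge\alpha\}=\tfrac12F\{D\ge\alpha\},\qquad \lambda(S\cap\{D\ge\alpha\})=0.$$

Thus $\lambda'=-g/2$ and $\lambda_S'=0$. By (3), $g_S=g/3$, and so $J=p/2-\sqrt{2\pi}/6<0$.

Now enlarge $\mathcal{C}$. For each $\rho$ in a small closed interval centered at $1$, adjoin the closed annulus $A_\rho$ with center $0$, inner radius $\rho$ and probability $Q(\rho)+(\rho-1)^2$. Adjoin also the closure of its complement. Since $Q(1)<e^{-1/2}-e^{-2}$, the interval can be chosen so that the annuli lie in $\{|x|<2\}$. They then omit $y$, while their complements contain $y$ and have probability above $1/2$.

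On $A_\rho$ we have $D(x)\le Q(\rho)\le F(A_\rho)$, with equality throughout only if $|x|=\rho=1$. So $D$ is unchanged and, by compactness of the range of $\rho$, the set $S=\{D<b\}$ changes only on the unit circle. All hypotheses of Theorem 3.1 of [11] therefore still hold, including its Conditions A and B, and $J$ is unchanged.

Near the unit circle, however, $x\in A_{|x|}$ now gives $b(x)\le D(x)+(|x|-1)^2$. For bounded $s$, a point of $R_t(s)\setminus\{D\ge q+st\}$ has $|x|=1+O(t)$, and hence

$$q+st-O(t^2)\le D(x)<q+st.$$

Such points have probability $O(t^2)$. Thus $\mu(R_t(s))=\mu\{D\ge q\}+ts\mu'+o(t)$ for $\mu=F,\lambda$, uniformly for bounded $s$. The sign change argument of Theorem 3.1 gives $s_t\to-p/g$, and

$$IF(y,T_p,F)=p/2>0>J.\qquad\square$$

## 4 Appendix: Verification of Condition N

Assume throughout that $D(X)$ has a density, and put

$$M_\delta=\{q-\delta\le D<b<q+\delta\}.$$

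Since $N_t(s)\subset M_{(|s|+1)t}$, Condition N follows if $m(M_\delta)=o(\delta)$ for some measure $m$ that bounds both $F$ and $|\lambda|$. The first result applies to every Type D depth.

**Proposition 4.1** *Let $\lambda$ be a difference of two measures, each finite on $\{D\ge\alpha\}$ for all $\alpha>0$. Then, for each $y$, Condition N holds for almost every $p$.*

**Proof.** Let $m$ be the sum of $F$ and the two measures. Fix $\alpha>0$ and define the nondecreasing functions

$$G_k(z)=m\{\alpha\le D\le z,\ 0<b-D<1/k\}.$$

By Lebesgue's theorem on monotone functions, $G_k'$ exists almost everywhere and $\int G_k'\le G_k(\infty)$. As $G_k(\infty)\to0$, we get $\inf_kG_k'(z)=0$ for almost every $z$. If $q>\alpha$ is such a point, then for each $k$ and small $\delta$,

$$m(M_\delta)\le G_k(q+\delta)-G_k(q-2\delta)=3\delta\,G_k'(q)+o(\delta).$$

Hence $m(M_\delta)=o(\delta)$. Letting $\alpha\downarrow0$ along a sequence shows that the exceptional levels $q$ form a Lebesgue null set. For $p$ uniform on $(0,1)$, the level $q$ is distributed as $D(X)$, and so avoids this set almost surely. ■

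For halfspace depth a prescribed $p$ can be handled through uniqueness of the optimal direction. A uniqueness assumption of the same kind appears in [12] for projection depth.

**Proposition 4.2** *Let $d\ge2$ and let $\mathcal{C}$ be the class of closed halfspaces. Suppose that $F$ has a continuous positive density and $\lambda$ a locally bounded density. Put $K=\{D\ge q\}$. Then Condition N holds provided that the points of $\partial K$ having a supporting hyperplane through $y$ form a set of surface measure zero. If $F$ is also elliptically symmetric, it holds for all $p$ and $y$.*

**Proof.** For unit vectors $v$, define $h_\alpha(v)$ by $P(v'X\ge h_\alpha(v))=\alpha$. This function is continuous in $(\alpha,v)$, and

$$\{D\ge\alpha\}=\{x: v'x\le h_\alpha(v)\text{ for all }v\}.$$

Since $F\{D>q\}=p>0$, we may place the origin at a point of depth greater than $q$. Then $h_q>0$, and $K$ is a convex body with the origin in its interior. The densities of $v'X$ are bounded away from zero on bounded intervals, uniformly in $v$. Thus $h_\alpha/h_q=1+O(|\alpha-q|)$ uniformly, and for some $L$ and all small $\delta$,

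$$M_\delta\subset(1+L\delta)K\setminus(1-L\delta)K.$$

By polar coordinates and dominated convergence, $M_\delta$ has volume $o(\delta)$ if almost every ray from the origin misses it for all small $\delta$. This suffices, since both densities are locally bounded.

Suppose that the ray through $z\in\partial K$ contains points $x_n\in M_{\delta_n}$ with $\delta_n\to0$. Then $x_n\to z$, and both $a(x_n)$ and $b(x_n)$ tend to $q$. So $x_n$ lies in one halfspace containing $y$ and in another omitting $y$, with probabilities tending to $q$. Along a subsequence these converge to halfspaces $\{x: v_i'x\ge h_q(v_i)\}$, $i=1,2$, which contain $z$ and satisfy

$$v_1'y\ge h_q(v_1),\qquad v_2'y\le h_q(v_2).$$

Both boundary hyperplanes support $K$ at $z$. A convex body has a unique supporting hyperplane at almost every boundary point [7, Section 2.2]. At such a point $v_1=v_2$, so that hyperplane passes through $y$. Hence $z$ lies in a set of surface measure zero, and the corresponding directions form a null set.

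In the elliptical case $K$ is an ellipsoid. The points whose tangent hyperplane passes through $y$ then lie in a single hyperplane section of $\partial K$, which has surface measure zero. ■
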